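# Polyak-Type Step Sizes Are Exponentially Slower for Quantum States than for Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropic mirror descent for the logarithmic loss, with the Polyak step size and with a variant due to You and Li. In any fixed dimension $d\ge4$, the worst-case number of iterations needed to reach error $\varepsilon$ is $\Theta(\varepsilon^{-3})$ for portfolio selection, but $\exp(\Theta(1/\varepsilon))$ for quantum state tomography. The exponential lower bound extends to all step sizes of order at most $\|\nabla f\|^{-1-\kappa}$, for any $\kappa>0$.

## 1 Introduction

This paper concerns the problem

$$
f^\star=\min_{\rho\in\mathcal D}f(\rho),\qquad f(\rho):=-\sum_{i=1}^n p_i\log\operatorname{tr}(A_i\rho). \tag{P}
$$

Here $\mathcal D$ is the set of $d\times d$ density matrices, the weights $p_i>0$ sum to one, and the $A_i$ are non-zero positive semi-definite matrices. Problem (P) is maximum-likelihood quantum state tomography. When all $A_i$ are diagonal, it is growth-optimal portfolio selection, and we call the instance *classical*. Entropic mirror descent with a Polyak-type step size starts at $\rho_1=I/d$ and iterates

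$$
\rho_{k+1}\propto\exp\big(\log\rho_k-\eta_k\nabla f(\rho_k)\big),\qquad 
\eta_k=\frac{f(\rho_k)-\hat f_k}{c\,\|\nabla f(\rho_k)\|^2}, \tag{1}
$$

where $c>1/2$, $\|\cdot\|$ is the operator norm, and $\hat f_k$ is $f^\star$ or an estimate of it.

Step sizes of this form go back to Polyak [1], and their rates are known under various regularity conditions. Hazan and Kakade [2] treated Lipschitz and smooth functions in the Euclidean setting, and Kovalev [3] allowed the gradient norm to grow linearly with the optimality gap. D'Orazio et al. [4] and Malitsky and Posch [5] obtained rates for mirror descent under smoothness conditions. Kunstner et al. [6] analyzed a projection-based version under relative smoothness or relative Lipschitz continuity. These results do not cover (1) on (P), where $f$ is not Lipschitz, smooth, or smooth relative to the entropy [7].

You, Cheng, and Li [8] and You and Li [9] gave rules for choosing $\hat f_k$ whose analysis needs only locally bounded gradients. Their guarantees apply to (P) but come without a rate. One of their motivations is that projected gradient descent can stall at a singular matrix, whereas the iterates of (1) have full rank.

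We ask whether non-commutativity affects the speed of (1). One would expect that it does not. The standard bounds for entropic mirror descent are the same for vectors and matrices [10]. Cover's method for portfolios also has a quantum version that solves (P) in $O(\varepsilon^{-1}\log d)$ iterations [11]. We prove that the effect is in fact exponential.

1. On classical instances, the Polyak step size and the first rule of [9] need $O(d\varepsilon^{-3}\log^2d)$ iterations, whatever the data. This is tight for $4\le d\le1/\varepsilon$ (Theorem 3.1).
2. On general instances, their worst-case complexity is $d^{\Theta(1/\varepsilon)}$ for every $d\ge4$. Three distinct matrices $A_i$ and a polynomial sample size suffice for the lower bound (Theorem 4.1).
3. There is an instance, depending only on $d$ and $\varepsilon$, on which *every* sequence of step sizes $\eta_k=O(\|\nabla f(\rho_k)\|^{-1-\kappa})$ needs $d^{\Omega(\kappa/\varepsilon)}$ iterations (Theorem 4.2). This covers both rules of [9]. The conclusion fails for $\kappa=0$ (Appendix A).

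The separation arises because the matrix exponential is not operator monotone. In the classical case, monotonicity implies that a large gradient builds up gradually, and the algorithm corrects it on the way. In the quantum case, an eigenvector with an exponentially small eigenvalue can rotate onto a measurement direction. The gradient then becomes exponentially large almost at once, and the algorithm stalls at a full-rank iterate.

The closest lower bound that we know is that of Orseau, Lattimore, and Legg [12] for online exponentiated gradient with the logarithmic loss. Their adversary makes a weight exponentially small and then changes the loss. Our constructions share the first step, but our loss is fixed. To our knowledge, no data-independent complexity bound for (1) on (P) has appeared before.

## 2 Problem Formulation and Useful Facts

### 2.1 Problem Formulation

Define

$$
R_k:=-\nabla f(\rho_k)=\sum_i\frac{p_iA_i}{\operatorname{tr}(A_i\rho_k)},\qquad G_k:=\|R_k\|,\qquad \Delta_k:=f(\rho_k)-f^\star .
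$$

For any step sizes $\eta_k\ge0$, the iterates are

$$
\rho_k=\frac{e^{H_k}}{Z_k},\qquad H_k:=\sum_{j<k}\eta_jR_j,\qquad Z_k:=\operatorname{tr}e^{H_k}.
$$

We write $t_k:=\sum_{j<k}\eta_j$ and study $N_\varepsilon:=\inf\{k:\Delta_k\le\varepsilon\}$.

Put $u_k:=f(\rho_k)-\hat f_k$, so that the step size in (1) is $\eta_k=u_k/(cG_k^2)$. We consider three rules.

- **Rule 0** (Polyak). Set $\hat f_k=f^\star$.
- **Rule 1** (the first algorithm of [9], based on [13]). Fix $\delta_1\ge\delta>0$, $0<\beta<1$, and $\gamma\ge1$. Set $\hat f_k=\min_{j\le k}f(\rho_j)-\delta_k$. If $f(\rho_{k+1})\le\hat f_k$, set $\delta_{k+1}=\gamma\delta_k$. Otherwise, set $\delta_{k+1}=\max\{\beta\delta_k,\delta\}$.
- **Rule 2** (the second algorithm of [9], based on the level method in [14]). We need only two immediate consequences of its definition: $\hat f_k<f(\rho_k)$, and $\hat f_k$ is a function value already attained minus a number in $(0,\delta_1]$.

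### 2.2 Assumptions and Conventions

We assume $d\ge2$ and $0<\varepsilon\le1$. Rule 1 only guarantees error $\delta$, so we take $\delta=\varepsilon/2$. For Rule 0, we put $\delta_1=0$ and $\beta=1/2$ in all formulas. The relevant time scale is

$$
T:=\frac{\log d}{6\varepsilon}.
$$

Unless stated otherwise, the constants in $\lesssim$, $\asymp$, $O$, $\Omega$, and $\Theta$ depend only on $c$, $\beta$, and an upper bound on $\delta_1$. The notation $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in $d$. "Small $\varepsilon$" means below a threshold independent of $d$. Note that $1/T\lesssim\varepsilon$, and that every fixed power of $dT$ is $e^{o(T)}$.

### 2.3 Useful Facts

The first lemma is the usual potential argument for matrix exponentiated gradient [10], specialized to (P).

**Lemma 2.1.** *For any non-negative step sizes,*

$$
1\le e^{\Delta_k}\le G_k\le Z_k,\qquad t_k+\sum_{j<k}\eta_j\Delta_j\le\|H_k\|\le\log Z_k, \tag{2}
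$$

$$
1\le\frac{Z_{k+1}}{Z_k}\le\min\Big\{e^{\eta_k+\eta_k^2G_k^2/8},\ 1+\frac{e^{\eta_kG_k}-1}{G_k}\Big\}. \tag{3}
$$

*Proof.* We have $R_k\succeq0$ and $\operatorname{tr}(R_k\rho_k)=1$. Since $\rho_k\succeq I/Z_k$, this gives $G_k\le Z_k$. For a minimizer $\rho^\star$, Jensen's inequality gives

$$
1+\Delta_k\le e^{\Delta_k}\le\operatorname{tr}(R_k\rho^\star)\le G_k .
$$

Summing with weights $\eta_j$ and using $\operatorname{tr}(H_k\rho^\star)\le\|H_k\|\le\log Z_k$ proves (2).

The eigenvalues of $H_k$ are non-decreasing in $k$, so $Z_{k+1}\ge Z_k$. The Golden–Thompson inequality gives $Z_{k+1}/Z_k\le\operatorname{tr}(\rho_ke^{\eta_kR_k})$. The right-hand side is the moment generating function of a random variable in $[0,G_k]$ with mean one. Hoeffding's lemma and the convexity of the exponential give the two upper bounds in (3). ∎

**Lemma 2.2.** *Under Rule 1, $\delta_k=\max\{\beta^{k-1}\delta_1,\delta\}$. All three rules satisfy*

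$$
0\le\eta_k\le(8+2\delta_1)\,G_k^{-7/4}. \tag{4}
$$

*Rules 0 and 1 also satisfy*

$$
\varepsilon/2\le u_k\le\Delta_k+\delta_1\beta^{k-1},\qquad\forall k<N_\varepsilon . \tag{5}
$$

*Proof.* Consider Rule 1. Let $V=\rho_{k+1}-\rho_k$ and $x=\operatorname{tr}(R_kV)$. The two relative entropies between $\rho_k$ and $\rho_{k+1}$ sum to $\eta_kx$, so Pinsker's inequality gives $\|V\|_1^2\le\eta_kx$. Since $V$ is traceless and $0\preceq R_k\preceq G_kI$, we also have $x\le G_k\|V\|_1/2$. Hence $x\le\eta_kG_k^2/4<u_k$. By convexity, $f(\rho_{k+1})\ge f(\rho_k)-x>\hat f_k$, which proves the formula for $\delta_k$.

Therefore all three rules satisfy $0\le u_k\le\Delta_k+\delta_1\le\log G_k+\delta_1$, and (4) follows from $\log G_k\le4G_k^{1/4}$. Inequality (5) is clear for Rule 0. For Rule 1, use $u_k\ge\delta_k\ge\varepsilon/2$ and $\hat f_k\ge f^\star+\varepsilon-\delta_k$. ∎

**Lemma 2.3.** *Under Rule 0 or Rule 1, every index $k\le N_\varepsilon$ satisfies*

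$$
\log Z_k\lesssim T,\qquad\sum_{j<k}\eta_jG_j\lesssim dT,\qquad k-1\le\frac{2c}{\varepsilon}\sum_{j<k}\eta_jG_j^2 .
$$

*Proof.* Let $S=\sum_{j<k}\eta_ju_j$. Since $\eta_j^2G_j^2\le2\eta_ju_j$, Lemma 2.1 gives

$$
t_k+\sum_{j<k}\eta_j\Delta_j\le\log Z_k\le\log d+t_k+S/4 .
$$

By (4) and (5), $S\le\sum_{j<k}\eta_j\Delta_j+O(1)$. Thus $S\lesssim\log d$ and $t_k\le2S/\varepsilon\lesssim T$, which proves the first bound. The second follows from $\sum_{j<k}\eta_jG_j\le\operatorname{tr}H_k\le d\log Z_k$. The third follows from $c\,\eta_jG_j^2=u_j\ge\varepsilon/2$. ∎

All our lower bounds use one matrix that keeps the error above $\varepsilon$ until time $T$. Split $\mathbb C^d$ into two non-trivial blocks, the first of dimension at least $1+d/4$. We call an instance *timed* if one of its matrices is

$$
A=\operatorname{diag}(1+6\varepsilon,1,\dots,1)\oplus A',\qquad I/4\preceq A'\preceq I,
$$

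with weight $p\ge1-2/(dT^2)$, and all its other matrices have norm one and are supported on the second block. We measure time by the coefficient of $A$ in $H_k$,

$$
\tau_k:=\sum_{j<k}\frac{p\,\eta_j}{\operatorname{tr}(A\rho_j)} .
$$

**Lemma 2.4.** *Let $\varepsilon$ be small. On a timed instance, with any non-negative step sizes, we have $f^\star\ge-6\varepsilon$ and*

$$
\eta_k/2\le\tau_{k+1}-\tau_k\le4\eta_k. \tag{6}
$$

*Moreover, $\tau_k\le T$ implies $k<N_\varepsilon$.*

*Proof.* The first two claims follow from $1/4\le\operatorname{tr}(A\rho)\le1+6\varepsilon$ and the non-negativity of the other terms of $f$.

If $\tau_k\le T$, then $e^{6\varepsilon\tau_k}\le d$. The first diagonal entry of $\rho_k$ is then at most $d/(d+d/4)=4/5$, so $f(\rho_k)\ge-4.8\varepsilon$. Now consider the state that puts mass $1-\varepsilon/10$ on the first coordinate and spreads the rest uniformly over the second block. It shows that

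$$
f^\star\le-p\log\big((1+6\varepsilon)(1-\varepsilon/10)\big)+\frac{2}{dT^2}\log\frac{10d}{\varepsilon}=-(5.9-o(1))\,\varepsilon .
$$

Hence $\Delta_k>\varepsilon$. The same argument applies to all earlier indices. ∎

## 3 Classical Case

### 3.1 Complexity Bounds

**Theorem 3.1.** *Consider Rule 0 or Rule 1. Every classical instance satisfies*

$$
N_\varepsilon\lesssim\frac{d\log^2d}{\varepsilon^3}.
$$

*If $\varepsilon$ is small and $4\le d\le1/\varepsilon$, then some classical instance satisfies $N_\varepsilon\gtrsim d\varepsilon^{-3}\log^2d$.*

### 3.2 Proof of Theorem 3.1

The upper bound uses commutativity only through the following lemma.

**Lemma 3.2.** *On a classical instance, $G_k\sum_{j\le k}\eta_jZ_j\le Z_k\log Z_{k+1}$.*

*Proof.* For $j\le k$, the matrices $H_j\preceq H_k$ are diagonal, so $e^{H_j}\preceq e^{H_k}$. Thus $Z_j\operatorname{tr}(A_i\rho_j)\le Z_k\operatorname{tr}(A_i\rho_k)$ for every $i$, which gives $R_j\succeq(Z_j/Z_k)R_k$. Multiply by $\eta_j$, sum over $j\le k$, and use $\|H_{k+1}\|\le\log Z_{k+1}$. ∎

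**Upper bound.** By (3) and (4), $Z_{j+1}-Z_j\lesssim\eta_jZ_j\lesssim Z_j$. We bound $\sum_{k<N_\varepsilon}\eta_kG_k^2$ in two parts.

If $Z_k>2d$, then $\sum_{j<k}\eta_jZ_j\gtrsim Z_k-d\ge Z_k/2$. Lemmas 3.2 and 2.3 give $G_k\lesssim T$. By Lemma 2.3, these indices contribute $O(dT^2)$.

If $Z_k\le2d$, then $G_k\le2d$ by (2). Since $Z_j\ge d$, Lemma 3.2 also gives $G_k\le\ell/t_{k+1}$ for some $\ell\lesssim\log d$ independent of $k$. These indices contribute at most

$$
\int_0^\infty\min\{2d,\ell/t\}^2\,\mathrm dt=4d\ell\lesssim dT^2 .
$$

The last inequality of Lemma 2.3 now yields $N_\varepsilon\lesssim dT^2/\varepsilon$.

**Lower bound.** Let $m=\lfloor d/4\rfloor$. Take a timed instance whose second block has basis $e_0,\dots,e_m$, with $A'=\operatorname{diag}(3/4,1/4,\dots,1/4)$. For $1\le i\le m$, include the matrix $C_i$ with weight $w_i$, where

$$
C_i=\iota\,e_0e_0^*+e_ie_i^*,\qquad\iota=\frac1{dT^2},\qquad w_i=\frac{\omega\iota T}{d}e^{-T_i/4},\qquad T_i=\frac T2+\frac i4 .
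$$

The constant $\omega\in(0,1]$ is chosen below. Since $4\le d\le1/\varepsilon$, we have $T_m\le T$. We consider only indices with $\tau_k\le T$, so that $k<N_\varepsilon$.

Put $g_{k,i}=w_i/\operatorname{tr}(C_i\rho_k)\le G_k$ and $b_{k,i}=\sum_{j<k}\eta_jg_{j,i}$. Let $Y_k$ be the trace of $e^{H_k-\tau_kI}$. The diagonal entries of this matrix on the second block are

$$
y_{k,0}=e^{-\tau_k/4+\iota\sum_ib_{k,i}},\qquad y_{k,i}=e^{-3\tau_k/4+b_{k,i}},
$$

and

$$
g_{k,i}=\frac{w_iY_k}{\iota y_{k,0}+y_{k,i}}. \tag{7}
$$

Lemma 2.3 gives $b_{k,i}\le\|H_k\|\lesssim T$, so $e^{-\tau_k/4}\le y_{k,0}\le2e^{-\tau_k/4}$.

We show by induction that

$$
y_{k,i}\le\max\{e^{-\tau_k/2},e^{-T/9}\},\qquad1\le i\le m. \tag{8}
$$

This holds at $k=1$. If it holds at $k$, then $d/4\le Y_k\le3d$. When $y_{k,i}\ge24dw_i$, we have $g_{k,i}\le1/8$, and (6) gives $y_{k+1,i}\le e^{-(\tau_{k+1}-\tau_k)/2}y_{k,i}$. Otherwise, $y_{k+1,i}\le24dw_ie^{\eta_kG_k}\lesssim e^{-T/8}$. This proves (8).

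By (7), $g_{k,i}\lesssim\omega Te^{(\tau_k-T_i)/4}$, with a constant independent of $\omega$. Summing and using (6), we get $b_{k,i}\lesssim\omega T$ whenever $\tau_k\le T_i$. Fix $\omega$ so that this bound is at most $T/8$.

If $T_i-1/4\le\tau_k\le T_i$, then $y_{k,i}\le e^{-T/8}y_{k,0}\le\iota y_{k,0}$, so (7) gives $g_{k,i}\gtrsim T$. Therefore

$$
G_k\gtrsim T\qquad\text{whenever }\tau_k\in J:=[T/2,\ T/2+m/4].
$$

Finally, suppose $\tau_k\ge T/3$. By (8) and the bound on $y_{k,0}$, the second block of $\rho_k$ has trace $e^{-\Omega(T)}$. The terms of $f$ involving the $C_i$ sum to at most $\sum_iw_i\log Z_k=e^{-\Omega(T)}$. Hence $\Delta_k\le7\varepsilon$. Also $k\gtrsim T$ by (4) and (6), so (5) gives $u_k\lesssim\varepsilon$. Thus $\tau_{k+1}-\tau_k\lesssim\varepsilon/G_k^2$.

It follows that $\tau_k$ enters $J$ within $O(\varepsilon)$ of its left endpoint and crosses $J$ in increments of $O(\varepsilon/T^2)$. By Lemma 2.4, $N_\varepsilon\gtrsim mT^2/\varepsilon$. ∎

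## 4 Quantum Case

### 4.1 Complexity Bounds

**Theorem 4.1.** *Consider Rule 0 or Rule 1. Every instance satisfies $N_\varepsilon\le d^{O(1/\varepsilon)}$. If $\varepsilon$ is small and $d\ge4$, then some instance satisfies*

$$
N_\varepsilon\ge d^{\Omega(1/\varepsilon)}.
$$

*This instance has equal weights $p_i=1/n$, with $n\lesssim d(\varepsilon^{-1}\log d)^{14}$, and only three distinct matrices $A_i$.*

In particular, for two qubits the number of iterations can be $\exp(\Omega(n^{1/14}))$ in the sample size $n$. The instance in Theorem 4.1 is tuned to the rule. The next theorem needs no such tuning, at the price of exponentially many matrices.

**Theorem 4.2.** *For every $d\ge4$ and small $\varepsilon$, there is an instance with the following property. Let $\kappa>0$ and $M\ge1$, and let $\varepsilon$ be below a threshold depending only on $M$. Then every sequence of step sizes with $0\le\eta_k\le MG_k^{-1-\kappa}$ satisfies*

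$$
N_\varepsilon>\frac1M\,d^{\kappa/(600\varepsilon)} .
$$

The step sizes may be random or chosen with full knowledge of the instance. By (4), all three rules need more than $d^{1/(800\varepsilon)}/(8+2\delta_1)$ iterations. We prove no upper bound for Rule 2, and our lower bounds do not cover $d=2,3$.

### 4.2 A Rotating Eigenvector

Both lower bounds use a timed instance with a two-dimensional second block. Define

$$
\lambda=\frac{\log T}{T},\qquad A'=\begin{pmatrix}1-\lambda&0\\0&\frac12-\lambda\end{pmatrix},\qquad
P_\varphi=\frac12\begin{pmatrix}1-\cos\varphi&-\sin\varphi\\-\sin\varphi&1+\cos\varphi\end{pmatrix}.
$$

Each $P_\varphi$ is a rank-one projection on the second block. Besides $A$, the instance contains:

- the matrix $Q=P_{-\pi/2}$, with weight $q=1/\lceil dT^2\rceil$, which drives the rotation;
- one or more *traps* $P_\varphi$ with $\varphi\in[0,1]$, of total weight $w\le q$.

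With $p=1-q-w$, we write

$$
R_k=\frac{pA}{\operatorname{tr}(A\rho_k)}+\frac{qQ}{\operatorname{tr}(Q\rho_k)}+W_k .
$$

This subsection uses only two properties of $W_k$: it is a non-negative combination of traps, and $\operatorname{tr}(W_k\rho_k)\le w$.

For a real symmetric $2\times2$ matrix $X$, let $z(X)=X_{11}-X_{22}+2\mathrm iX_{12}$. Then $|z(X)|$ is the difference of the eigenvalues of $X$, and $z(P_\varphi)=-e^{\mathrm i\varphi}$. Applying $z$ to the second block of $H_k$ gives

$$
z_k=r_ke^{\mathrm i\theta_k}=\frac{\tau_k}2+\mathrm ib_k+\sum_{j<k}\eta_jz(W_j),\qquad b_k:=\sum_{j<k}\frac{q\,\eta_j}{\operatorname{tr}(Q\rho_j)} . \tag{9}
$$

Here $r_k\ge0$ and $\theta_k\in(-\pi,\pi]$, with $\theta_k=0$ if $z_k=0$. The second block of $\rho_k$ has eigenvalues $\mu_k$ and $\mu_ke^{-r_k}$ for some $\mu_k\le1$, and $P_{\theta_k}$ projects onto an eigenvector of the smaller one. Hence

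$$
\operatorname{tr}(P_\varphi\rho_k)=\mu_k\Big(\sin^2\frac{\varphi-\theta_k}2+e^{-r_k}\cos^2\frac{\varphi-\theta_k}2\Big). \tag{10}
$$

Put $T_0=T/\sqrt{\log T}$ and $v_k=T^{-2}e^{\lambda\tau_k}=T^{-2+\tau_k/T}$. The next lemma shows that $\theta_k$ advances steadily and that traps of small weight cannot push it back appreciably.

**Lemma 4.3.** *Fix $L\ge1$. Suppose that $\tau_k\le T$, that $\eta_j\le L$ for all $j<k$, and that $\sum_{j<k}\eta_j\|W_j\|\le L$. The following hold for small $\varepsilon$, with the threshold and all constants depending only on $L$.*

*(i) We have $\mu_k\asymp e^{-\lambda\tau_k}/d\ge1/(dT)$, $\ q/\operatorname{tr}(Q\rho_k)\asymp v_k$, and $|z_k-\tau_k/2|\le L+1$.*

*(ii) If $j\le k$ and $\tau_j\ge T_0$, then $|\theta_k|=o(1)$ and*

$$
\theta_k-\theta_j\ge T^{-3}(\tau_k-\tau_j)-O\big(T\sqrt{dw}\big).
$$

*(iii) If $\|W_j\|\le T^{-2}$ for all $j<k$, then $|\theta_k|\lesssim v_k$. If in addition $\tau_k\ge T_0$, then $\theta_k\gtrsim v_k/\log T$.*

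*Proof.* (i) We prove the claims for all $j\le k$, together with $b_j\le1$, by induction. Suppose $b_j\le1$. The second block of $H_j$ is then $\tau_jA'+F$ with $0\preceq F\preceq(L+1)I$. This gives $|z_j-\tau_j/2|\le L+1$. The larger eigenvalue of the block is $(1-\lambda)\tau_j+O(1)$, and $Z_j\asymp de^{\tau_j}$ because $e^{6\varepsilon\tau_j}\le d$. Hence $\mu_j\asymp e^{-\lambda\tau_j}/d$.

If $\tau_j\ge4(L+1)$, then $|\theta_j|\le\pi/6$. Otherwise, $r_j\le3(L+1)$. In both cases (10) gives $\operatorname{tr}(Q\rho_j)\asymp\mu_j$, so $q/\operatorname{tr}(Q\rho_j)\asymp v_j$. By (6), the increments of $\tau$ are bounded and comparable to the step sizes. Therefore, for $j<k$,

$$
b_{j+1}\asymp T^{-2}\int_0^{\tau_{j+1}}e^{\lambda s}\,\mathrm ds\le\frac1{\log T}. \tag{11}
$$

This closes the induction.

(ii) Let $j\le l\le k$. By (i), $r_l\asymp\tau_l$, $1\le r_l\le T$, and $|\theta_l|=o(1)$. Every trap has $\operatorname{Im}z(P_\varphi)\le0$. Since $\lambda\tau_l\ge\sqrt{\log T}$, (9) and (11) give

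$$
\sin\theta_l\le\frac{b_l}{r_l}\lesssim\frac{v_l}{\lambda\tau_l}=o(v_l).
$$

For $l<k$, taking the imaginary part of $e^{-\mathrm i\theta_l}z_{l+1}$ gives

$$
r_{l+1}\sin(\theta_{l+1}-\theta_l)=\eta_l\left[\frac{q\cos\theta_l}{\operatorname{tr}(Q\rho_l)}-\frac{p\sin\theta_l}{2\operatorname{tr}(A\rho_l)}+\operatorname{Im}\big(e^{-\mathrm i\theta_l}z(W_l)\big)\right].
$$

The first two terms in the bracket sum to $\Omega(v_l)$. This exceeds $4T^{-2}$, because $T^2v_l\ge e^{\sqrt{\log T}}$.

For the third term, write $W_l=\sum_\varphi a_\varphi P_\varphi$ with $a_\varphi\ge0$. The Cauchy–Schwarz inequality and (10) bound its absolute value by

$$
2\sum_\varphi a_\varphi\Big|\sin\frac{\varphi-\theta_l}2\Big|\le2\sqrt{\frac{\operatorname{tr}(W_l)\operatorname{tr}(W_l\rho_l)}{\mu_l}}\lesssim\sqrt{dTw\|W_l\|}.
$$

We have $x\ge\sin x$ for $x\ge0$, and $x\ge\frac\pi2\sin x$ for $-\frac\pi2\le x\le0$. Using (6), we conclude that

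$$
\theta_{l+1}-\theta_l\ge T^{-3}(\tau_{l+1}-\tau_l)-O\big(\eta_l\sqrt{dTw\|W_l\|}\big).
$$

Sum over $l$, and note that $\sum_l\eta_l\sqrt{\|W_l\|}\le\sqrt{t_kL}\le\sqrt{2TL}$.

(iii) By (6) and (9), $|z_k-\tau_k/2-\mathrm ib_k|\le2\tau_kT^{-2}$. By (11), $b_k\lesssim\tau_kv_k$, so $|\theta_k|\lesssim v_k$. If $\tau_k\ge T_0$, then $b_k\asymp v_k/\lambda\ge\tau_kv_k/\log T$, and $\tau_kT^{-2}=o(b_k)$. Hence $\theta_k\asymp b_k/\tau_k\gtrsim v_k/\log T$. ∎

### 4.3 Proof of Theorem 4.1

For the upper bound, (2) and Lemma 2.3 give $G_k\le Z_k\le e^{O(T)}$ for $k\le N_\varepsilon$. Lemma 2.3 then gives $N_\varepsilon\lesssim e^{O(T)}dT/\varepsilon\le d^{O(1/\varepsilon)}$.

For the lower bound, take a single trap $P_\varphi$ of weight $w=q/\lceil T^{12}\rceil$. All three weights are multiples of $1/n$, where $n=1/w\lesssim dT^{14}$. We will choose $\varphi$ so that an iterate lands exactly on the trap.

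**An auxiliary run.** Let $\chi=1/(dT^{12})$. For each $\varphi\in[0,1]$, modify the algorithm as follows.

- In the formulas for $f(\rho_k)$ and $R_k$, replace $\operatorname{tr}(P_\varphi\rho_k)$ with $\max\{\operatorname{tr}(P_\varphi\rho_k),\chi\}$.
- In Rule 0, keep the true value $f^\star$. In Rule 1, use the formula for $\delta_k$ in Lemma 2.2.
- Replace $u_k$ with $\max\{u_k,\varepsilon/2\}$.

The quantity $e^{-f^\star}=\max_{\rho\in\mathcal D}\prod_i\operatorname{tr}(A_i\rho)^{p_i}$ is positive and continuous in $\varphi$. Hence every iterate of the auxiliary run is continuous in $\varphi$. Throughout this run, (6) holds and

$$
\|W_k\|\le w/\chi\le T^{-2},\qquad G_k\ge p\ge\tfrac12,\qquad\hat f_k\ge-6.5\,\varepsilon-\delta_1\beta^{k-1}.
$$

Set $L=8(2+\delta_1)$. Suppose that $\tau_k\le T$ and $\eta_j\le L$ for all $j<k$. Then Lemma 4.3 applies. Part (i) gives $G_k\le5$ and shows that the modified function value is

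$$
-p\log\operatorname{tr}(A\rho_k)+O\big(q\log(dT)\big)=-p\log\operatorname{tr}(A\rho_k)+o(\varepsilon).
$$

Thus $u_k\le2+\delta_1$ and $\eta_k\le L$. By induction, Lemma 4.3 applies whenever $\tau_k\le T$.

If $T_0\le\tau_k\le T$, then parts (i) and (iii) and equation (10) give

$$
\operatorname{tr}(A\rho_k)\ge1-2\lambda\mu_k-\tfrac12\operatorname{tr}(P_0\rho_k)\ge1-2\lambda\mu_k-\theta_k^2-e^{-r_k}=1-o(\varepsilon),
$$

so $u_k\le7\varepsilon+\delta_1\beta^{k-1}$. Consequently, there are constants $c_1,C_1>0$ such that

$$
\begin{aligned}
c_1\varepsilon\le\tau_{k+1}-\tau_k&\le4L&&\text{if }\tau_k\le T,\\
\tau_{k+1}-\tau_k&\le C_1(\varepsilon+\delta_1\beta^{k-1})&&\text{if }T_0\le\tau_k\le T.
\end{aligned}
$$

Let $K=\lceil T/(2C_1\varepsilon)\rceil$. Then, for some constant $c_2>0$ and every $\varphi\in[0,1]$,

$$
c_2T\le\tau_K\le T_0+T/2+O(1)\le2T/3 .
$$

**Choice of the trap.** By Lemma 4.3(iii),

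$$
T^{-2+c_2}/\log T\lesssim\theta_K\lesssim T^{-1}.
$$

So $\varphi\mapsto\theta_K$ is a continuous map of $[0,1]$ into itself. Let $\varphi$ be a fixed point.

We claim that $\varphi-\theta_j\ge T^{-5}$ for all $j<K$. If $\tau_j<T_0$, this follows from $|\theta_j|\le T^{-2+o(1)}$. If $\tau_j\ge T_0$, Lemma 4.3(ii) gives $\varphi-\theta_j\ge c_1\varepsilon T^{-3}-O(T^{-6})$, which suffices because $\varepsilon\gtrsim1/T$.

Since also $\varphi-\theta_j=o(1)$, equation (10) gives $\operatorname{tr}(P_\varphi\rho_j)\gtrsim1/(dT^{11})$. This exceeds $\chi$, so the truncation at $\chi$ is inactive for $j<K$. By Lemma 2.4 and (5), the true run has $u_j\ge\varepsilon/2$ while $\tau_j\le T$. By induction, the true run and the auxiliary run have the same iterates up to $\rho_K$. In particular, the true run satisfies $\theta_K=\varphi$ and $r_K\gtrsim T$.

**The stall.** We now follow the true run. Let $y=e^{-r_K/2}$, and consider any $k\ge K$ such that

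$$
\sum_{K\le j<k}\eta_jG_j\le y. \tag{12}
$$

Then $\tau_k\le T$, so $k<N_\varepsilon$. Also $|z_k-z_K|\le y$, which gives $|\theta_k-\varphi|\le y$ and $r_k\ge r_K-1$. By (10), $\operatorname{tr}(P_\varphi\rho_k)\le3y^2$, and hence $G_k\ge w/(3y^2)$. By (4),

$$
\eta_kG_k\lesssim(y^2/w)^{3/4}.
$$

Therefore (12) remains true for $\Omega(w^{3/4}y^{-1/2})$ iterations. Since $w^{3/4}y^{-1/2}=e^{r_K/4-o(T)}=d^{\Omega(1/\varepsilon)}$, the proof is complete. ∎

### 4.4 Proof of Theorem 4.2

We place traps densely along an arc that the angle must enter. Let

$$
\xi=e^{-T/100},\qquad\varphi_0=T^{-3/2},\qquad w=\xi^5,\qquad m=\lceil\xi^{-7}\rceil .
$$

Divide $[\varphi_0,1]$ into $m$ equal intervals, and put a trap of weight $w/m$ at each midpoint. In this proof, constants depend only on $M$.

Let $N$ be a positive integer with $N\le\xi^{-\kappa}/M=d^{\kappa/(600\varepsilon)}/M$. By Lemma 2.4, it suffices to prove $\tau_N\le T$. Assume instead that $\tau_N>T$.

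Call an index $j$ *heavy* if $G_j\ge1/\xi$. Every index satisfies $\eta_j\le\eta_jG_j\le M$, and

$$
\sum_{j<N,\ j\text{ heavy}}\eta_jG_j\le NM\xi^\kappa\le1. \tag{13}
$$

We will apply Lemma 4.3 with $L=M+4$. Note that $\|W_j\|\le G_j$.

**Approaching the arc.** Let $k_1$ be the first index with $\theta_{k_1}\ge\varphi_0-\xi^2$ or $\tau_{k_1}\ge2T/3$. Then $\tau_{k_1}\le2T/3+4M$.

We claim that $\|W_k\|\le T^{-2}$ for all $k<k_1$. If this holds before $k$, then Lemma 4.3 applies at $k$ and gives $|\theta_k|=o(1)$. Every trap angle then exceeds $\theta_k$ by an amount between $\xi^2$ and $2$. By (10),

$$
\|W_k\|\lesssim w\,dT\,\xi^{-4}=dT\xi=o(T^{-2}),
$$

and the claim follows by induction. In particular,

$$
\sum_{j<k_1}\eta_j\|W_j\|\le2T\cdot T^{-2}\le1. \tag{14}
$$

Now apply Lemma 4.3(iii) at $k_1$. If $\tau_{k_1}\ge2T/3$, then $\theta_{k_1}\gtrsim T^{-4/3}/\log T$, so $\theta_{k_1}>\varphi_0$. If $\tau_{k_1}<T/3$, then $|\theta_{k_1}|\lesssim T^{-5/3}$, which contradicts the definition of $k_1$. Therefore

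$$
\theta_{k_1}\ge\varphi_0-\xi^2\qquad\text{and}\qquad\tau_{k_1}\ge T/3 .
$$

**Entering the arc.** Let $k_2$ be the first index with $\tau_{k_2}\ge\tau_{k_1}+\xi$. Then $\tau_{k_2}\le2T/3+8M+1<T$, so $k_2<N$.

By (6), the step sizes with $k_1\le j<k_2-1$ sum to at most $2\xi$. Treating the step $k_2-1$ separately, we get

$$
\sum_{k_1\le j<k_2,\ j\text{ not heavy}}\eta_jG_j\le2+M. \tag{15}
$$

**The stall.** We show by induction that every $k$ with $k_2\le k\le N$ is heavy and satisfies $\tau_k<T$. Suppose that all indices in $[k_2,k)$ are heavy. By (6) and (13), $\tau_k\le\tau_{k_2}+4<T$. By (13), (14), and (15), $\sum_{j<k}\eta_j\|W_j\|\le L$. Lemma 4.3 therefore gives $r_k\ge T/6-L-1$ and

$$
1\ge\theta_k\ge\varphi_0-\xi^2+T^{-3}\xi-O\big(T\sqrt d\,\xi^{5/2}\big)\ge\varphi_0 .
$$

Some trap thus satisfies $|\varphi-\theta_k|\le1/(2m)$. Since $m^2\asymp e^{0.14T}$ and $0.14<1/6$, we also have $e^{-r_k}\le1/(2m^2)$. By (10), $\operatorname{tr}(P_\varphi\rho_k)\le m^{-2}$, and so

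$$
G_k\ge\frac{w/m}{m^{-2}}=wm\ge\xi^{-2}.
$$

Hence $k$ is heavy, which completes the induction. Taking $k=N$ gives $\tau_N<T$, contrary to our assumption. ∎

## A The Condition $\kappa>0$ Is Necessary

Consider the normalized step size $\eta_k=\varepsilon/(2G_k)$ on an arbitrary instance of (P). Since $e^x\le1+x+x^2$ for $0\le x\le1$, inequality (3) gives $\log(Z_{k+1}/Z_k)\le(1+\varepsilon/2)\eta_k$. Together with (2), this shows that for $k\le N_\varepsilon$,

$$
(1+\varepsilon)\,t_k\le\log Z_k\le\log d+(1+\varepsilon/2)\,t_k .
$$

Hence $t_k\le2\varepsilon^{-1}\log d$ and $\log Z_k\le4\varepsilon^{-1}\log d$. Finally,

$$
\frac{(k-1)\,\varepsilon}2=\sum_{j<k}\eta_jG_j\le\operatorname{tr}H_k\le d\log Z_k ,
$$

so $N_\varepsilon\le1+8d\varepsilon^{-2}\log d$. Thus dividing by the first power of the gradient norm gives polynomial complexity, while by Theorem 4.2 dividing by any higher power gives exponential complexity in the worst case.
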